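# Exact asymptotics for sparse reduced-rank Cox regression with high-dimensional Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molstad and Patra fit Cox models in several populations by maximizing a ridge-penalized partial likelihood over matrices with rank at most $r$ and at most $s$ nonzero rows. Their theory fixes the number of predictors $p$ and omits the sparsity constraint. We find exact high-dimensional limits for the global maximizer, assuming a fixed number of populations, independent standard normal predictors, and censoring independent of the predictors.

When $1\ll s\ll p$ and the sample sizes are proportional to $s\log(p/s)$, the limit is a variational problem in which the populations divide a budget of relative entropy. If $s$ is correctly specified, $r$ is at least the true rank and the ridge penalty is negligible, the estimator finds almost all relevant predictors above an explicit threshold. Below that threshold no method can, even with known baseline hazards.

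When $s=p$ and the sample sizes are proportional to $p$, we obtain the limit if the ridge parameter is of order $p$ or every population has more events than predictors. For $s=p$ and a fixed ridge parameter, the efficiency gain known for fixed $p$ can be reversed. Small, lightly censored populations can make the estimated factors nearly orthogonal to the true ones, however large a multiple of $p$ the other sample sizes are.

**Keywords:** best subset selection, Cox proportional hazards model, integrative survival analysis, phase transition, reduced-rank regression.

## 1 Introduction

A cancer cohort often records fewer deaths than molecular predictors. Analyzing several cohorts together is meant to compensate for this. It is therefore important to know how much a joint analysis gains when no cohort is large, and whether a rare cancer type can damage the fit for a common one.

Suppose that a subject from population $j\in[J]=\{1,\dots,J\}$ with predictors $x\in\mathbb R^p$ has hazard
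$$h_{0j}(t)\exp(x^\top b_{*j}),$$
and let $B_*=(b_{*1},\dots,b_{*J})$. Molstad and Patra (2021) estimate $B_*$ under constraints on its rank and on its number of nonzero rows. For fixed $p$, with no sparsity constraint, they prove that a correctly specified rank leaves every population at least as well off as a separate fit. Their estimator, however, was designed for large $p$, and their simulations use $p$ up to 500 with 100 to 300 subjects per population.

In this article we describe the global solution of their nonconvex problem in two regimes where its error need not vanish. Throughout, $J$ is fixed, the predictors are independent standard normal variables, and censoring is independent of them.

* **Sparse regime.** Here $1\ll s\ll p$, there are $O(s)$ relevant predictors, and the sample sizes are of order $s\log(p/s)$. Each irrelevant predictor in the fitted model lets the estimator distort the fitted linear predictors by $\log(p/s)$ nats of relative entropy. This determines the limit (Theorem 1). With $s$ correctly specified, $r$ at least the true rank and a negligible ridge penalty, the estimator attains the information-theoretic threshold for variable selection, including its constant (Theorem 2).
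* **Dense regime.** Here $s=p$ and the sample sizes are of order $p$. If the ridge parameter is of order $p$, or every population has more events than predictors, the limit is a finite-dimensional problem in which the populations divide $rp$ dimensions (Theorem 3). With a fixed ridge parameter, one population with fewer subjects than predictors keeps the estimated factors away from the truth, by an amount that does not depend on the other sample size ratios (Theorem 4).

For subject $i\in[n_j]$ of population $j$ we observe $x_{ji}$ and the outcome $o_{ji}=(y_{ji},\delta_{ji})$, where $y_{ji}$ is the follow-up time and $\delta_{ji}$ indicates a failure. Subjects are independent, and $X_j$ is the $n_j\times p$ design matrix. We write $S(B)$ for the set of nonzero rows of $B$, and put $S_*=S(B_*)$ and $s_*=|S_*|$. Relative entropy is $\mathrm{KL}$ and mutual information is $I$. The abbreviation "w.h.p." means with probability tending to one as $p\to\infty$.

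## 2 Methodology

### 2.1 Estimation criterion

The log partial likelihood is
$$\mathcal L(B)=\sum_{j=1}^J\sum_{i=1}^{n_j}\delta_{ji}\Big\{x_{ji}^\top b_j-\log\sum_{k:\,y_{jk}\ge y_{ji}}\exp(x_{jk}^\top b_j)\Big\}.$$
Let $\mathcal C_r=\{B:\operatorname{rank}(B)\le r\}$ and $\mathcal A_s=\{B:|S(B)|\le s\}$. For $\mu>0$, we study any global minimizer
$$\hat B\in\operatorname*{arg\,min}_{B\in\mathcal C_r\cap\mathcal A_s}\{-\mathcal L(B)+\mu\|B\|_F^2\}.\tag{1}$$

We treat the partial likelihood as a function of a distribution. For a random pair $(o,\eta)$ with $E\eta^2<\infty$, define
$$R(t)=E\{e^\eta\mathbf 1(y\ge t)\},\qquad \ell(\eta)=E[\delta\{\log R(y)-\eta\}]\in(-\infty,\infty].$$
Let $\hat\ell_j(b)$ be the value of $\ell$ at the empirical distribution of the pairs $(o_{ji},x_{ji}^\top b)$. For any scale $a>0$, problem (1) is equivalent to minimizing
$$Q(B)=\sum_j\frac{n_j}{a}\hat\ell_j(b_j)+\frac\mu a\|B\|_F^2 .$$

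### 2.2 Related methods and analyses

Error rates, up to constants, are known for sparse reduced-rank linear regression (Ma, Ma and Sun, 2014; She, 2017) and for subspaces shared by uncensored tasks (Cai, Chakraborty and Kpotufe, 2026). Exact limits have mostly concerned convex criteria (Thrampoulidis, Oymak and Hassibi, 2015). Examples are the single-population Cox model (Coolen et al., 2017, by the replica method; Zhang, Zhou and Ye, 2022) and penalized multi-task learning (Alrashdi, Dhifallah and Sifaou, 2026). Theorem 3 uses the same Gaussian comparison method, together with the fact that (1) with $s=p$ is convex once the row space is fixed.

At sample sizes of order $s\log(p/s)$, Gamarnik and Zadik (2022) and Reeves, Xu and Zadik (2019) found all-or-nothing transitions for linear regression with binary coefficients. Luneau, Macris and Barbier (2020) treat Bayes estimation in a known generalized linear model. The threshold in Theorem 2 has the form obtained by Scarlett and Cevher (2017) for known observation models. In (1) the coefficients are arbitrary real numbers and the baseline hazards are unknown. To our knowledge, no exact limit was available for such an estimator.

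The construction behind Theorem 1 combines two existing ideas. One is greedy column selection, from sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014). The other is to steer the distribution of a projection by a stochastic control, as Montanari and Zhou (2024) do for dense projections. The relation between partial likelihood and information gain in Lemma 2 is in the spirit of Kent and O'Quigley (1988).

## 3 Asymptotic properties

### 3.1 Assumptions

All results use the following conditions.

* **(A1)** $J$ and $r\in[J]$ are fixed, $x_{ji}\sim N_p(0,I_p)$, and $\gamma_j=\|b_{*j}\|_2>0$ does not depend on $p$.
* **(A2)** The baseline hazards and censoring distributions may depend on $j$ but not on $p$. Survival times are finite, censoring times are independent of the predictors and survival times, and $d_j=\Pr(\delta_{j1}=1)>0$.
* **(A3)** $n_j/a\to\alpha_j\in(0,\infty)$ and $\mu/a\to\lambda\in[0,\infty)$, for the scale $a$ specified below.

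A fixed $\mu$, which is what Molstad and Patra use, gives $\lambda=0$. Unless stated, $B_*$ need not satisfy the constraints in (1).

For a subject from population $j$, let $z=x^\top b_{*j}/\gamma_j$. Let $P_j^0$ be the distribution of $(z,o,w,\xi)$, where $w$ and $\xi$ are standard normal and independent of each other and of $(z,o)$.

### 3.2 The sparse regime

In this subsection
$$s\to\infty,\qquad L=\log(p/s)\to\infty,\qquad 2\le s_*=O(s),\qquad a=sL.$$
Split each column of $B$ into three orthogonal parts: along $b_{*j}$, elsewhere on $S_*$, and outside $S_*$. Their sizes are given by
$$m_j=b_{*j}^\top b_j/\gamma_j,\qquad \rho_j^2=\|b_{j,S_*}\|_2^2-m_j^2,\qquad\sigma_j=\|b_{j,S_*^c}\|_2 .$$
Thus $\|b_j-b_{*j}\|_2^2=(m_j-\gamma_j)^2+\rho_j^2+\sigma_j^2$. Let $k(B)=s-|S(B)\cap S_*|$ be the number of rows available for irrelevant predictors.

Define
$$G_j(m,\rho,\sigma,\kappa)=\inf_P\ \ell(mz+\rho w+\sigma\xi),$$
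where $P$ ranges over distributions of $(z,o,w,\xi)$ that have the same $(z,o,w)$-marginal as $P^0_j$ and satisfy $\mathrm{KL}(P\|P_j^0)\le\kappa$. The limiting criterion is
$$\Psi(B)=\min\Big\{\sum_j\alpha_jG_j(m_j,\rho_j,\sigma_j,\kappa_j):\ \kappa_j\ge0,\ \sum_j\alpha_j\kappa_j\le\frac{k(B)}s\Big\}+\lambda\|B\|_F^2 .$$

**Theorem 1.** *Assume (A1)–(A3) in the sparse regime, and let $\Psi_{\min}=\inf_{\mathcal C_r\cap\mathcal A_s}\Psi$. Then $\|\hat B\|_F=O_P(1)$,*
$$Q(\hat B)=\Psi_{\min}+o_P(1),\qquad\text{and}\qquad\Psi(\hat B)=\Psi_{\min}+o_P(1).$$

The criterion $\Psi$ is a deterministic continuous function of the $3J+1$ numbers $m_j,\rho_j,\sigma_j$ and $k(B)/s$. Whenever its near-minimizers determine these numbers in the limit, Theorem 1 gives the limiting error of every population and the limiting fraction of correct selections.

The lower bound in the proof is a union bound: there are about $e^{kL}$ ways to choose $k$ irrelevant predictors. The main point is that this bound can be attained, for a non-Gaussian target distribution and without raising the rank.

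For $A\subseteq S_*$, let $\mathcal I(A)=\sum_jn_jI(o_{j1};x_{j1,A})$ be the total information that the predictors in $A$ carry about the outcomes. With $A$ ranging over subsets of $S_*$, put
$$\Gamma_-=\lim_{\epsilon\downarrow0}\liminf_{p}\min_{|A|\ge\epsilon s}\frac{\mathcal I(S_*)-\mathcal I(S_*\setminus A)}{|A|L},\qquad
\Gamma_+=\lim_{\epsilon\downarrow0}\limsup_{p}\max_{|A|\ge\epsilon s}\frac{\mathcal I(A)}{|A|L}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $s=s_*$, $r\ge\operatorname{rank}(B_*)$ and $\lambda=0$.*

1. *If $\Gamma_->1$, then $|S(\hat B)\cap S_*|/s\to1$ and $\|\hat B-B_*\|_F\to0$ in probability.*
2. *If $\Gamma_-<1$ and the rows of $B_*$ are permuted uniformly at random, then no estimator $\tilde S$ with $|\tilde S|\le s$ satisfies $|\tilde S\cap S_*|/s\to1$ in probability. This holds even if everything except the permutation is known.*
3. *If $\Gamma_+<1$, then $|S(\hat B)\cap S_*|/s\to0$ in probability, and $\mathcal L(\hat B)-\mathcal L(0)=\{1+o_P(1)\}sL$.*
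4. *If $|B_{*lj}|=\gamma_j/\sqrt s$ for all $l\in S_*$ and $j\in[J]$, then $\Gamma_-=\Gamma_+=\sum_j\alpha_jI(o_{j1};x_{j1})$.*

With effects of equal size, the estimator therefore passes from almost no correct selections to almost all correct selections at
$$\sum_jn_jI(o_{j1};x_{j1})=s\log(p/s).$$
Information adds across populations, so a joint analysis can succeed when every separate analysis must fail. The threshold does not involve $r$. In this regime, the gain in selection comes from the shared support.

### 3.3 The dense regime

Now let $s=a=p$, and suppose that $B_*^\top B_*$ does not depend on $p$. For $\tau\ge0$ define
$$F_j(m,\sigma,\tau)=\inf\{\ell(mz+\sigma w+\Delta):E\Delta^2\le\tau^2\},$$
where $\Delta$ may have any joint distribution with $(z,o,w)$.

Fix $\Theta_*\in\mathbb R^{3J\times J}$ whose first $J$ rows vanish and for which $\Theta_*^\top\Theta_*=B_*^\top B_*$. For $\Theta=(\theta_1,\dots,\theta_J)\in\mathbb R^{3J\times J}$, put
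$$m_j=\theta_{*j}^\top\theta_j/\gamma_j,\qquad\sigma_j^2=\|\theta_j\|_2^2-m_j^2,\qquad\tau_j=|\Theta_{jj}|/\sqrt{\alpha_j}.$$
Write $F_j(\Theta)=F_j(m_j,\sigma_j,\tau_j)$ and
$$\Phi(\Theta)=\sum_j\alpha_jF_j(\Theta)+\lambda\|\Theta\|_F^2 .$$
We compare the two problems through $\Xi(B)=(B_*^\top B,B^\top B)$ and $\Xi(\Theta)=(\Theta_*^\top\Theta,\Theta^\top\Theta)$. These matrices determine all column errors and the angles between the estimated and true factors.

**Theorem 3.** *Assume (A1)–(A3) in the dense regime. Suppose that $\lambda>0$, or that $\alpha_jd_j>1$ for every $j$. Then $\Phi$ attains its minimum $\Phi_{\min}$ over matrices of rank at most $r$, and $Q(\hat B)\to\Phi_{\min}$ in probability. The distance from $\Xi(\hat B)$ to the set of values of $\Xi$ at the minimizers tends to zero in probability.*

To interpret this, let $\pi_j=\Theta_{jj}^2/\sigma_j^2$, with $0/0=0$. Then $\tau_j=\sigma_j(\pi_j/\alpha_j)^{1/2}$, so population $j$ can overfit as much as a separate model with $\pi_jp$ predictors. Separate fits allow $\pi_j=1$ for all $j$. The rank constraint forces $\sum_j\pi_j\le r$, by (9) in Appendix E.

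The likelihood decides how these dimensions are divided, and it can divide them badly. Let $\hat P$ and $P_*$ be the projections onto the column spaces of $\hat B$ and $B_*$. Put $\omega_j=E\{\operatorname{var}(z\mid o)\mid\delta=1\}>0$ in population $j$, and $\omega=\min(1,\omega_1,\dots,\omega_J)$. This constant does not depend on the sample sizes.

**Theorem 4.** *Assume (A1)–(A3) in the dense regime, with $\mu=o(p)$ bounded away from zero. Let $\mathcal J\subseteq[J]$ be nonempty, with $\alpha_j<1$ for $j\in\mathcal J$ and $\sum_{j\in\mathcal J}\alpha_j<r$. Put $\beta=\sum_{j\in\mathcal J}\alpha_jd_j$. Then*
$$\frac1r\operatorname{tr}(\hat PP_*)\le\frac{r-\beta}{r-\beta+\omega\beta}+o_P(1).$$

The bound is always below one, and it is close to zero when the populations in $\mathcal J$ contain nearly $rp$ events.

For example, let $r=\operatorname{rank}(B_*)=1$ and let population 1 be uncensored with $\alpha_1<1$. Every population $j$ then has
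$$\|\hat b_j-b_{*j}\|_2^2\ge\gamma_j^2\,\frac{\omega\alpha_1}{1-\alpha_1+\omega\alpha_1}-o_P(1).$$
As $\alpha_1\uparrow1$, this approaches the error of the zero vector. In contrast, the limiting error of a separate fit for $j\neq1$ tends to zero as $\alpha_j\to\infty$. So does that of the joint fit if $\lambda>0$. Both facts are verified in Appendix E.

## 4 Discussion

The two constraints in (1) have different roles. In the sparse regime the estimator stays bounded even when the ridge penalty is negligible, and with correct tuning it needs no more subjects for selection than any other method. In the dense regime the rank constraint does not protect against small populations. Ordering such a population perfectly gains about $\tfrac12\log(p/\mu)$ per event, which eventually outweighs any signal of fixed strength. A ridge parameter of order $p$ keeps that gain bounded.

Our results concern the global minimizer, and do not show that the distance-to-set algorithm of Molstad and Patra finds it. They also leave open correlated predictors, a growing number of populations, and the regime in which $s/p$ has a limit in $(0,1)$.

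## Appendix A: The limiting partial likelihood

**Lemma 1.** *(a) For any distribution of $(o,\eta)$, let $v=1+(E\eta^2)^{1/2}$. Then*
$$\Pr\{\eta-\log R(y)\ge\log v+u\}\le12e^{-u/2},\qquad u\ge0.$$
*Consequently*
$$\ell(\eta)\ge-E(\delta)\log v-24,\qquad E\{\delta|\eta-\log R(y)|\}\le\ell(\eta)+2\log v+48.\tag{2}$$
*(b) Suppose that $(o_n,\eta_n)\to(o,\eta)$ in distribution, $\sup_nE\eta_n^2<\infty$, and $o$ is distributed as the outcome in one of the populations. Then $\liminf\ell(\eta_n)\ge\ell(\eta)$. If also $Ee^{\eta_n}\to Ee^\eta<\infty$, then $\ell(\eta_n)\to\ell(\eta)$.*

*Proof.* (a) The set $\{t:R(t)\le c\}$ is a half-line, so $E[e^\eta\mathbf 1\{R(y)\le c\}]\le c$. For every integer $k$ this gives
$$\Pr\{k\le\eta<k+1,\ \eta-\log R(y)\ge x\}\le e^{-k}e^{k+1-x}=e^{1-x}.$$
At most $4ve^{u/2}$ such intervals cover $\{|\eta|\le ve^{u/2}\}$, and the complementary event has probability at most $e^{-u}$. Take $x=\log v+u$ and use $4e+1\le12$. Integrating the tail bound gives (2).

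(b) By Skorokhod's theorem, assume almost sure convergence. On $\{\delta=1\}$, the value $y$ is almost surely not an atom of its distribution. Fatou's lemma therefore gives $\liminf R_n(y_n)\ge R(y)$ on this event. By (a), the negative parts of $\delta_n\{\log R_n(y_n)-\eta_n\}$ are uniformly integrable, and the first claim follows.

Under the additional condition, $R_n(y_n)\to R(y)$ on $\{\delta=1\}$. The positive parts are at most $|\log Ee^{\eta_n}|+|\eta_n|$, so they are uniformly integrable too. ∎

**Lemma 2.** *If $o$ is distributed as the outcome in one of the populations and $E\eta^2<\infty$, then*
$$\ell(0)-\ell(\eta)\le I(o;\eta).$$
*Equality holds if, given $\eta$, the survival time follows a Cox model with linear predictor $\eta$ and censoring is independent of both.*

*Proof.* Assume $\ell(\eta)<\infty$. Let $H(t)=\Pr(y\ge t)$, and let $\Lambda$ be the marginal cumulative hazard of the survival time. Consider the conditional distribution of $o$ given $\eta$ that has failure hazard $e^\eta(H/R)\,d\Lambda$ and the original censoring distribution. Its log density with respect to the marginal distribution of $o$ is
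$$\delta\{\eta+\log H(y)-\log R(y)\}-\int_0^y(e^\eta H/R-1)\,d\Lambda .$$
The integral has mean $\int(H-H)\,d\Lambda=0$. Hence this expression has mean $\ell(0)-\ell(\eta)$, which is at most $I(o;\eta)$ by Gibbs' inequality.

In a Cox model with cumulative baseline hazard $\Lambda_0$ we have $d\Lambda=(R/H)\,d\Lambda_0$. The conditional distribution above is then the true one, and equality holds. ∎

We record two further facts. First, $G_j(\cdot,\cdot,\cdot,0)$ is strictly convex, because $\log R(t)$ is the log moment generating function of a nondegenerate measure. By Lemma 2 and data processing, its unique minimizer is $(\gamma_j,0,0)$.

Second, setting a column of $\hat B$ to zero preserves feasibility, so $\hat\ell_j(\hat b_j)\le\hat\ell_j(0)\le0$. By convexity,
$$\hat\ell_j(c\,\hat b_j/\|\hat b_j\|_2)\le0\qquad\text{for }0<c\le\|\hat b_j\|_2.\tag{3}$$

## Appendix B: Proof of Theorem 1

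Write $\zeta=(z,o,w)$. Call a density $f(\zeta,\xi)$ with respect to $P_j^0$ *regular* if it preserves the distribution of $\zeta$, is bounded away from zero and infinity, and has bounded $\xi$-derivatives of every order.

**Lemma 3.** *(a) For $\kappa>0$, the infimum defining $G_j$ may be restricted to regular densities with $\mathrm{KL}<\kappa$.*

*(b) $G_j$ is finite and continuous on $\mathbb R^3\times[0,\infty)$.*

*(c) For every $\kappa$ there is $c$ such that $G_j(m,\rho,\sigma,\kappa)>1$ whenever $m^2+\rho^2+\sigma^2\ge c^2$.*

*Proof.* (a) Take an admissible $f$ with $\ell<\infty$. First replace $f$ by $(1-\epsilon)f+\epsilon$, which makes $\mathrm{KL}<\kappa$. Then replace it by
$$\min(f,K)+E^0\{(f-K)_+\mid\zeta\},$$
where $E^0$ is expectation under $P_j^0$.

Each new density is at most $f+1$. Thus $\mathrm{KL}$ and $E(\delta\eta)$ change by $o(1)$ as $\epsilon\to0$ and $K\to\infty$, respectively. Each replacement also increases $R$ by at most a constant that tends to zero, so by monotone convergence it increases $\ell$ by at most $o(1)$.

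Finally, apply the Ornstein–Uhlenbeck semigroup in $\xi$ for a short time. The resulting densities are regular and converge boundedly in measure, so Lemma 1(b) applies.

(b) Sublevel sets of $\mathrm{KL}$ are weakly compact, and $E\xi^2$ is bounded on them. Lemma 1 then gives finiteness and lower semicontinuity. For a fixed regular density, $\ell$ is continuous in $(m,\rho,\sigma)$. Upper semicontinuity follows from (a), or from the choice $f=1$ when $\kappa=0$.

(c) Suppose that $\eta=mz+\rho w+\sigma\xi$ has coefficient norm $c$, with $\ell(\eta)\le2$ and $\mathrm{KL}(P\|P_j^0)\le\kappa$. By (2), the event
$$\{\delta=1,\ |\eta-\log R(y)|\le\sqrt c\}$$
has $P$-probability at least $d_j/2$ for large $c$. Under $P_j^0$ and given $o$, the variables $z,w,\xi$ are independent and have densities, and one coefficient has magnitude at least $c/\sqrt3$. The $P_j^0$-probability of the event therefore tends to zero as $c\to\infty$, uniformly in the coefficients and in the function $R$. For large $c$ this contradicts the bound on $\mathrm{KL}$. ∎

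**Lower bound.** Every $B\in\mathcal A_s$ has columns
$$b_j=m_jb_{*j}/\gamma_j+\rho_ju_j+\sigma_ju_j'.$$
Here $u_j$ is a unit vector supported on $S_*$ and orthogonal to $b_{*j}$. The $u_j'$ are unit vectors supported on a common set of $k+1$ indices outside $S_*$, where $k=k(B)$.

The tuples $(u_j,u_j')_{j\in[J]}$ have a $1/L$-net, built separately on each support, of size at most
$$\binom p{k+1}(3L)^{J(s_*+s+1)}\le\exp\{kL+o(a)\},$$
uniformly in $k\le s$. The $u_j$ alone have a net of size $e^{o(a)}$. A union bound on Gaussian operator norms shows that, w.h.p., $\|X_jv\|_2\le C\sqrt a\|v\|_2$ for all $v$ with at most $s_*+s+1$ nonzero entries.

Let $\hat P_j$ be the empirical distribution of $(z_{ji},o_{ji},x_{ji}^\top u_j,x_{ji}^\top u_j')$. Moving to the nearest net point changes it by $o(1)$ in the bounded Lipschitz metric. At each net point, it is the empirical distribution of a sample from $P_j^0$.

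Fix $\kappa$ and $\epsilon>0$. By Sanov's theorem, the probability that $(\hat P_j)_j$ at a given net point is at distance $\epsilon$ or more from
$$\Big\{(P_j)_j:\sum_j\alpha_j\mathrm{KL}(P_j\|P_j^0)\le\kappa+\epsilon\Big\}$$
is at most $\exp\{-a(\kappa+\epsilon)+o(a)\}$. Take a union bound over the net and over a finite grid of values $\kappa\ge k/s$. Do the same for the $\zeta$-marginals, using the smaller net, and let $\epsilon\to0$ slowly.

We obtain events of probability tending to one with the following property. Along any sequence of matrices with $k(B)/s\to k_\infty$, the $\hat P_j$ are tight, and every limit $(P_j)_j$ has the correct $\zeta$-marginals and satisfies $\sum_j\alpha_j\mathrm{KL}(P_j\|P_j^0)\le k_\infty$.

Apply Lemmas 1(b) and 3(b) along subsequences. For every $M$, uniformly over $B\in\mathcal A_s$ with $\|B\|_F\le M$, we get
$$Q(B)\ge\Psi(B)-o_P(1),\qquad\hat\ell_j(b_j)\ge G_j(m_j,\rho_j,\sigma_j,1/\alpha_j)-o_P(1).\tag{4}$$
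The second inequality, (3) and Lemma 3(c) bound $\|\hat B\|_F$ by a constant w.h.p. The first then gives $Q(\hat B)\ge\Psi(\hat B)-o_P(1)$. It remains to prove that $Q(\hat B)\le\Psi_{\min}+o_P(1)$.

**Upper bound.** Choose deterministic feasible matrices $B$ with $\Psi(B)=\Psi_{\min}+o(1)$. By Lemma 3(c) they may be taken bounded, since setting a very long column to zero lowers $\Psi$. It suffices to work along a subsequence on which $m_j,\rho_j,\sigma_j$ converge and $k(B)/s\to k_\infty$.

If $k_\infty=0$, then $Q(B)-\Psi(B)\to0$ in probability, by the law of large numbers and Lemmas 1(b) and 3(b). Suppose that $k_\infty>0$. By Lemma 3(a), we can choose regular densities $f_j$ that come arbitrarily close to the limiting value of $\Psi(B)$, and whose relative entropies $\kappa_j$ satisfy
$$(1+\epsilon)\sum_j\alpha_j\kappa_j<k_\infty\tag{5}$$
for some $\epsilon\in(0,1)$. We keep the rows of $B$ in $S_*$ and rebuild the others. Put $\zeta_{ji}=(z_{ji},o_{ji},x_{ji}^\top u_j)$. These variables are independent of the predictors outside $S_*$.

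*Step 1: a control that produces $f_j$.* With $g\sim N(0,1)$, let
$$\chi_j(t,\zeta,x)=\partial_x\log Ef_j(\zeta,x+\sqrt{1-t}\,g).$$
This function is bounded, and Lipschitz in $(t,x)$ uniformly in $\zeta$. We use Föllmer's formula (see Lehec, 2013). If $W$ is a Brownian motion and
$$d\xi_t=\chi_j(t,\zeta,\xi_t)\,dt+dW_t,\qquad\xi_0=0,$$
then $(\zeta,\xi_1)$ has density $f_j$, and $\frac12E\int_0^1\chi_j(t,\zeta,\xi_t)^2dt=\kappa_j$.

The Euler scheme with $K$ steps converges to this process. Its cost converges, and so do its exponential moments, because the drift is bounded. Fix $K$ so large that (5) holds for the Euler costs and that the values of $\ell$ are as close as desired to their targets.

*Step 2: shifting a Gaussian vector by selecting columns.* Stack the designs into one matrix with $N=\sum_jn_j$ rows. Divide its columns outside $S_*$ into $rK$ pools of nearly equal size.

Suppose that $\Delta\in\mathbb R^N$ has bounded entries and is independent of an unused pool. If $\Delta=0$, select any one column from that pool. Otherwise put
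$$k_\Delta=\Big\lfloor\frac{(1+\epsilon)\|\Delta\|_2^2}{2L}\Big\rfloor+1=O(s),\qquad\theta=\|\Delta\|_2/\sqrt{k_\Delta}.$$
Select the first $k_\Delta$ columns whose inner product with $\Delta/\|\Delta\|_2$ lies in $[\theta,\theta+1]$. Since $\theta^2\le2L/(1+\epsilon)$, the number of such columns is binomial with mean at least
$$s\exp\{\epsilon L/(1+\epsilon)-O(\sqrt L)\}.$$
This is of larger order than $s$, so the selection succeeds w.h.p.

Selection does not affect the components orthogonal to $\Delta$. The sum of the selected columns, divided by $\sqrt{k_\Delta}$, can therefore be written
$$\Delta+g+\nu\,\Delta/\|\Delta\|_2,\qquad|\nu|\le\|\Delta\|_2/\sqrt L+O_P(1),\tag{6}$$
where $g\sim N_N(0,I_N)$ is independent of the past. The last term has Euclidean norm $o_P(\sqrt a)$ and maximum norm $O_P(1)$.

*Step 3: preserving the rank.* Write the Gram matrix of the discarded rows as
$$B_{S_*^c}^\top B_{S_*^c}=\sum_{q=1}^rc_qc_q^\top,$$
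with each $c_q$ in the row space of $B$. Then $c_{qj}=\sigma_je_{qj}$ for numbers satisfying $\sum_qe_{qj}^2=1$.

Start from $\xi_{ji}=0$ and run rounds $t=0,\dots,K-1$. In round $t$, for each $q\in[r]$, apply Step 2 to a new pool with
$$\Delta_{ji}=K^{-1/2}e_{qj}\,\chi_j(t/K,\zeta_{ji},\xi_{ji}),$$
where $\xi_{ji}$ is the value at the start of the round. Give each selected predictor the coefficient row $c_q^\top/\sqrt{Kk_\Delta}$. Add $K^{-1/2}e_{qj}$ times entry $(j,i)$ of (6) to $\xi_{ji}$.

The resulting matrix $\tilde B$ has rank at most $r$ and the same Frobenius norm as $B$. Its linear predictors are $m_jz_{ji}+\rho_jx_{ji}^\top u_j+\sigma_j\xi_{ji}$.

Apart from the last term of (6), one round adds $\chi_j/K$ and an independent $N(0,1/K)$ variable to each $\xi_{ji}$. This is exactly the Euler scheme. Since $\chi_j$ is Lipschitz, the final vector $\xi$ differs from independent copies of that scheme by $o_P(\sqrt a)$ in Euclidean norm and $O_P(1)$ in maximum norm. The empirical distributions therefore converge, as do the empirical means of $e^\eta$, by the Cauchy–Schwarz inequality. By Lemma 1(b), $Q(\tilde B)$ is w.h.p. as close as desired to $\Psi(B)$.

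The number of new rows is at most
$$rK+\frac{1+\epsilon}{2L}\sum\|\Delta\|_2^2,$$
where the sum is over the $rK$ selections. By the law of large numbers and (5) for the Euler costs, this is less than $k(B)$ w.h.p. Hence $\tilde B$ is feasible, and the proof is complete. ∎

## Appendix C: Proof of Theorem 2

Let $A=S(B)\cap S_*$ and $\eta_A=m_jz+\rho_jw$. Jointly with $o$, the variable $\eta_A$ is distributed as a function of $x_A$. For any admissible distribution $P$, Lemma 2 and the chain rule give
$$\ell(0)-\ell(\eta_A+\sigma_j\xi)\le I(o;\eta_A)+I(o;\xi\mid\eta_A)\le I(o;x_A)+\mathrm{KL}(P\|P_j^0).$$
Summing over populations, we obtain, uniformly in feasible $B$,
$$\Psi(0)-\Psi(B)\le\mathcal I(A)/a+1-|A|/s+o(1).\tag{7}$$
Write $\hat A=S(\hat B)\cap S_*$.

**Part 1.** The equality case of Lemma 2 gives $\Psi(0)-\Psi(B_*)=\mathcal I(S_*)/a+o(1)$. Since $B_*$ is feasible, Theorem 1 and (7) imply
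$$\mathcal I(S_*)-\mathcal I(\hat A)\le(s-|\hat A|)L+o_P(a).$$
As $\Gamma_->1$, this forces $k(\hat B)/s\to0$ in probability. The functions $G_j$ are continuous, and $G_j(\cdot,\cdot,\cdot,0)$ has the unique minimizer $(\gamma_j,0,0)$. Theorem 1 now gives $\|\hat B-B_*\|_F\to0$.

**Part 2.** Along a subsequence there are constants $\epsilon,c\in(0,1)$ and sets $D$ of nonzero rows such that $|D|\ge\epsilon s$ and
$$\mathcal I(S_*)-\mathcal I(S_*\setminus D)\le(1-c)|D|L.$$
Reveal the positions of the other nonzero rows. Compare the distribution of the outcomes with their conditional distribution given only the revealed predictors. This shows that the data carry at most $\mathcal I(S_*)-\mathcal I(S_*\setminus D)$ nats about the positions of the rows in $D$.

A set of size $s$ chosen independently of those positions contains a fraction $1-c/2$ of them with probability at most
$$2^{|D|}\{s/(p-s)\}^{(1-c/2)|D|}.$$
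By Fano's inequality, $\tilde S$ does so with probability at most $(1-c)/(1-c/2)+o(1)$, which stays below one.

**Part 3.** Let $\xi\sim N(0,1)$, and generate a survival time from a Cox model with linear predictor $\sigma\xi$. Transform time so that its marginal distribution is that of population 1, and censor it as in population 1. Couple $\xi$ with $(z,w)$ so that they are conditionally independent given $o$. By Lemma 2, the resulting distribution satisfies
$$\mathrm{KL}(P\|P_1^0)=I(o;\xi)=\ell(0)-\ell(\sigma\xi).$$
This quantity vanishes at $\sigma=0$ and is continuous in $\sigma$ by Lemma 1(b). It is unbounded, since otherwise Lemma 3(c) would contradict $\ell(\sigma\xi)\le0$. Choose $\sigma$ so that it equals $1/\alpha_1$.

Let $B$ have first column of norm $\sigma$, supported on one row outside $S_*$, and other columns zero. Then $\Psi(0)-\Psi(B)\ge1$. Theorem 1 and (7) give $\mathcal I(\hat A)\ge|\hat A|L-o_P(a)$, so $|\hat A|=o_P(s)$ because $\Gamma_+<1$.

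Since $\mathcal I$ is monotone, enlarging $\hat A$ to size $\lceil\epsilon s\rceil$ and letting $\epsilon\to0$ shows that $\mathcal I(\hat A)=o_P(a)$. Thus $\Psi(0)-\Psi(\hat B)\to1$, and Theorem 1 gives the claim about $\mathcal L$.

**Part 4.** The statistic $x_A^\top b_{*j,A}$ contains all the information in $x_A$ about $o$, and its squared correlation with $z$ is $|A|/s$. An Ornstein–Uhlenbeck transition with squared correlation $q$ multiplies relative entropy with respect to $N(0,1)$ by at most $q$; this is a form of the logarithmic Sobolev inequality of Gross (1975).

Applying this to the distribution of $z$ given $o$ yields $\mathcal I(A)\le(|A|/s)\mathcal I(S_*)$. The extrema in $\Gamma_-$ and $\Gamma_+$ are therefore both attained at $A=S_*$. ∎

## Appendix D: Proof of Theorem 3

The next lemma is the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015), in its form for several independent matrices (Akhtiamov et al., 2024), applied to $\min_{\mathcal T}\max_{\|u_j\|_2\le1}\sum_ju_j^\top(\tilde X_jv_j-f_j)$.

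**Lemma 4.** *Let $\tilde X_j\in\mathbb R^{n_j\times p}$, $g_j\in\mathbb R^p$ and $w_j\in\mathbb R^{n_j}$ have independent standard normal entries. Let $\mathcal T$ be a compact set of tuples $(v_j,f_j)_{j\in[J]}$. Let $\mathcal E$ be the event that some tuple satisfies $\tilde X_jv_j=f_j$ for all $j$. Let $\mathcal E'$ be the event that some tuple satisfies*
$$\big\|f_j-\|v_j\|_2w_j\big\|_2\le g_j^\top v_j\quad\text{for all }j.\tag{8}$$
*Then $\Pr(\mathcal E)\le2^J\Pr(\mathcal E')$. If $\mathcal T$ is convex, the same inequality holds for the complementary events.*

We apply the lemma conditionally on all $(z_{ji},o_{ji})$, to sets of pairs $(B,\eta)$ with $\eta_j\in\mathbb R^{n_j}$, through the linear map
$$v_j=b_j-m_jb_{*j}/\gamma_j,\qquad f_j=\eta_j-m_jz_j.$$
The equations in $\mathcal E$ then say that $X_jb_j=\eta_j$. The vectors $g_j/\sqrt p$ lie within $o_P(1)$ of orthonormal vectors $\bar g_j$ that are orthogonal to the columns of $B_*$.

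Let $\hat F_j(m,\sigma,\tau)$ be the minimum empirical value of $\ell$ over vectors $\eta$ with $\|\eta-mz_j-\sigma w_j\|_2\le\tau\sqrt{n_j}$.

**Lemma 5.** *(a) $F_j$ is continuous, and $\hat F_j\to F_j$ in probability, uniformly on compact subsets of $\mathbb R^2\times[0,\infty)$.*

*(b) For every $\epsilon>0$ there is $c$ such that $F_j(m,\sigma,\tau)\le1$ and $m^2+\sigma^2\ge c^2$ imply*
$$\tau^2\ge(1-\epsilon)d_j(\sigma^2+\omega m^2).$$

*Proof.* (a) The empirical distributions of $(z,o,w,\Delta)$ at the minimizers are tight, and their limits are admissible. Lemma 1(b) gives $\liminf\hat F_j\ge F_j$.

For the reverse inequality, take $\Delta=0$ if $\tau=0$. Otherwise replace an admissible $\Delta$ by $(1-\epsilon)\min(\Delta,K)$. Truncation increases $\ell$ by at most $E(\Delta-K)_+$, and by convexity the shrinkage increases it by $O(\epsilon)$. Now $E\Delta^2<\tau^2$ and $Ee^\eta<\infty$. Sample independent copies and apply Lemma 1(b).

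The same two arguments give continuity of $F_j$. The functions $\hat F_j$ are convex, and nonincreasing in $\tau$, so the convergence is uniform on compact sets, including at $\tau=0$.

(b) Rescale so that the predictor is $c(mz+\sigma w+\Delta)$ with $m^2+\sigma^2=1$, $E\Delta^2\le\tau^2$ and $\ell\le2$. We may assume $\tau\le1$. By (2), there is a function $\varphi$ with
$$E\{\delta|mz+\sigma w+\Delta-\varphi(y)|\}=O(c^{-1}\log c).$$
Let $\psi=\delta[m\{z-E(z\mid o)\}+\sigma w]$, so that $E\psi^2=d_j(\sigma^2+\omega_jm^2)$. Define $\psi_K$ in the same way with $z$ and $w$ truncated at $\pm K$. Since $E(\psi_K\mid o)=0$,
$$E(\psi_K\psi)\le\tau(E\psi_K^2)^{1/2}+O(Kc^{-1}\log c).$$
Also $\psi_K\to\psi$ in $L^2$, uniformly in $(m,\sigma)$. Choose $K$ large, and then $c$. ∎

**Lemma 6.** *Fix $M,\epsilon>0$. W.h.p., for every $B$ with $\|B\|_F\le M$ there is $\Theta$ such that $\Xi(\Theta)=\Xi(B)$ and $\hat\ell_j(b_j)>F_j(\Theta)-\epsilon$ for all $j$.*

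*Proof.* W.h.p. $\|X_jb_j\|_2\le C\sqrt p$ for all such $B$. Let $\mathcal T$ be the set of pairs $(B,\eta)$ within these bounds for which the conclusion fails when $\eta_j$ replaces $X_jb_j$. The matrices $\Theta$ with $\Xi(\Theta)=\Xi(B)$ form one orbit of the orthogonal maps fixing $\Theta_*$. This orbit varies continuously with $B$, so $\mathcal T$ is compact.

Suppose that $(B,\eta)$ satisfies (8). Map the span of the $\bar g_j$ and the columns of $B_*$ and $B$ isometrically into $\mathbb R^{3J}$, sending $\bar g_j$ to the $j$th coordinate vector and $B_*$ to $\Theta_*$. The image $\Theta$ of $B$ has $\Xi(\Theta)=\Xi(B)$. Uniformly in $B$, it also satisfies $g_j^\top v_j/\sqrt{n_j}\le\tau_j+o_P(1)$.

By Lemma 5(a), the empirical value of $\ell$ at $\eta_j$ is at least $F_j(\Theta)-o_P(1)$. Hence $\Pr(\mathcal E')\to0$, and Lemma 4 applies. ∎

**Boundedness and lower bound.** If $\lambda>0$, then (2) bounds the sublevel sets of $\Phi$ and, w.h.p., $\hat B$.

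Suppose instead that $\alpha_jd_j>1$ for all $j$. Since $\tau_j^2\le\sigma_j^2/\alpha_j$, Lemma 5(b) gives a constant $c$ such that $F_j(\Theta)>1$ whenever $\|\theta_j\|_2\ge c$. Setting such a column to zero lowers $\Phi$. Lemma 6 and (3) likewise give $\|\hat b_j\|_2<c$ w.h.p.

In both cases $\Phi_{\min}$ is attained. Moreover, Lemma 6 provides a bounded $\hat\Theta$ of rank at most $r$ with
$$\Xi(\hat\Theta)=\Xi(\hat B),\qquad\Phi(\hat\Theta)\le Q(\hat B)+o_P(1).$$

**Upper bound.** Take $\Theta$ of rank at most $r$ with $\Phi(\Theta)<\Phi_{\min}+\epsilon$. Multiply it on the left by a generic matrix near the identity, and change the signs of some of its first $J$ rows. We may thus assume that $\Theta_{jj}>0$ for every nonzero column.

Let $\mathcal T$ consist of the pairs $(B,\eta)$ such that:

* the rows of $B$ lie in the row space of $\Theta$, and $\|B\|_F\le\|\Theta\|_F$;
* for every $j$, $\|\eta_j\|_2\le C\sqrt p$ and the empirical value of $\ell$ at $\eta_j$ is at most $F_j(\Theta)+\epsilon$.

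This set is compact and convex. Embed $\mathbb R^{3J}$ isometrically in $\mathbb R^p$, sending the $j$th coordinate vector to $\bar g_j$ for $j\in[J]$ and $\Theta_*$ to $B_*$. For large $C$, Lemma 5(a) shows that w.h.p. the image of $\Theta$ can be completed to a pair in $\mathcal T$ satisfying (8).

By the convex case of Lemma 4, $\mathcal T$ contains w.h.p. a pair with $X_jb_j=\eta_j$ for all $j$. Therefore $Q(\hat B)\le\Phi_{\min}+o_P(1)$. It follows that $\Phi(\hat\Theta)\to\Phi_{\min}$, and continuity and compactness finish the proof. ∎

## Appendix E: Proof of Theorem 4

Put $c_p=(p/\mu)^{1/2}$ and $\beta_j=\alpha_jd_j$. Then $c_p\to\infty$ and $c_p=O(\sqrt p)$.

**Step 1: the gain from ordering the populations in $\mathcal J$.** By the Schur–Horn theorem, every vector in $[0,1]^J$ with sum $r$ is the diagonal of an orthogonal projection of rank $r$. Choose such a projection $H$ with $H_{jj}>\alpha_j$ for $j\in\mathcal J$.

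The matrix with columns $b_j=\sum_kH_{kj}\bar g_k$ has $m_j=0$, $\|b_j\|_2^2=H_{jj}$ and $g_j^\top b_j=\sqrt p\{H_{jj}+o_P(1)\}$. For a small constant $\epsilon_0>0$, it therefore satisfies (8) w.h.p. for $j\in\mathcal J$, with
$$\eta_{ji}=-\epsilon_0\operatorname{rank}(y_{ji})/n_j .$$
Ties among censoring times are broken arbitrarily, and failure times are almost surely untied.

Apply the convex case of Lemma 4 to the populations in $\mathcal J$. W.h.p. there is a matrix $B$ with rows in the range of $H$, with $\|B\|_F^2\le r$, and with $X_jb_j=\eta_j$ for $j\in\mathcal J$. Set its other columns to zero and multiply it by $c_p$. The penalty term in $Q$ is at most $r$. For $j\in\mathcal J$, each failure contributes to $n_j\hat\ell_j$ at most
$$\log\Big(n_j^{-1}\sum_{k\ge0}e^{-\epsilon_0c_pk/n_j}\Big)\le-\log c_p+O(1).$$
Hence $Q(\hat B)\le-\{\beta+o_P(1)\}\log c_p$.

**Step 2: long columns.** By (2), the contribution of population $j$ to $Q(\hat B)$ is w.h.p. at least
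$$-\{\beta_j+o_P(1)\}\log(1+C\|\hat b_j\|_2)+\|\hat b_j\|_2^2/c_p^2-O(1).$$
This is always at least $-\{\beta_j+o_P(1)\}\log c_p$, and it is bounded below when $\|\hat b_j\|_2$ is bounded. For every fixed $c$, Step 1 therefore implies that $\hat{\mathcal J}=\{j:\|\hat b_j\|_2\ge c\}$ satisfies $\sum_{j\in\hat{\mathcal J}}\beta_j\ge\beta$ w.h.p.

**Step 3: long columns use up dimensions.** Fix $\epsilon\in(0,1)$ and take $c$ from Lemma 5(b). Rescale every nonzero column of $\hat B$ to length $c$, apply Lemma 6, and divide the resulting matrix by $c$. By (3) and Lemma 5(b), we obtain $\Theta$ of rank at most $r$, whose nonzero columns are unit vectors, with
$$\Theta_{jj}^2\ge(1-\epsilon)\beta_j\{1-(1-\omega)m_j^2\},\qquad j\in\hat{\mathcal J}.$$

Let $\Pi$ and $\Pi_*$ be the projections onto the column spaces of $\Theta$ and $\Theta_*$. Then $\operatorname{tr}(\Pi\Pi_*)=\operatorname{tr}(\hat PP_*)$. The Cauchy–Schwarz inequality gives $\Theta_{jj}^2\le\Pi_{jj}\|\theta_j\|_2^2$, and the first $J$ coordinate vectors are orthogonal to the range of $\Pi_*$. This proves the first of the following inequalities, and the same argument applied to $(I-\Pi_*)\Theta$ proves the second:
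$$\operatorname{tr}(\Pi\Pi_*)+\sum_j\frac{\Theta_{jj}^2}{\|\theta_j\|_2^2}\le r,\qquad\sum_j\frac{\Theta_{jj}^2}{\|(I-\Pi_*)\theta_j\|_2^2}\le r.\tag{9}$$

Put $q_j=\|\Pi_*\theta_j\|_2^2\ge m_j^2$. Let $\bar q$ be the $\beta_j$-weighted mean of the $q_j$ over $\hat{\mathcal J}$, and let $\beta'=(1-\epsilon)\sum_{j\in\hat{\mathcal J}}\beta_j$. The second inequality in (9) and Jensen's inequality give
$$\beta'\Big(1+\frac{\omega\bar q}{1-\bar q}\Big)\le r,\qquad\text{so}\qquad\bar q\le\frac{r-\beta'}{r-\beta'+\omega\beta'}.$$
The first inequality then gives
$$\operatorname{tr}(\hat PP_*)\le r-\beta'+(1-\omega)\beta'\bar q\le\frac{r(r-\beta')}{r-\beta'+\omega\beta'}.$$
The right side decreases in $\beta'$, and $\beta'\ge(1-\epsilon)\beta$. Letting $\epsilon\downarrow0$ proves the theorem. ∎

**The comparison after Theorem 4.** Consider either a separate fit, which is the case $J=1$, or a joint fit with $\lambda>0$ and $\operatorname{rank}(B_*)\le r$. Comparing a minimizer $\Theta$ with $\Theta_*$ and using (2) gives
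$$\alpha_j\{F_j(\Theta)-F_j(\gamma_j,0,0)\}\le C,$$
where $C$ does not depend on $\alpha_j$. As $\alpha_j\to\infty$, Lemma 5(b) keeps $\theta_j$ bounded, so $\tau_j\to0$. Since $F_j$ is continuous and $F_j(\cdot,\cdot,0)$ has the unique minimizer $(\gamma_j,0)$, we get $\theta_j\to\theta_{*j}$. Theorem 3 transfers this to the estimator.
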